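\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\one{\mathbf{1}}
\def\T{\mathsf{T}}
\def\e{\varepsilon}
\def\Lh{\Lambda^{1/2}}
\def\Lm{\Lambda^{-1/2}}
\def\Real{\operatorname{Re}}
\def\Imag{\operatorname{Im}}
\newcommand{\wn}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}

\title{Accelerated Averaging and Nash Equilibrium Seeking\\ among Moving Devices with a Stationary Density}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized equilibrium computation for crowdsourced edge caching rests on averaging over a graph that is rewired as the devices move. Momentum speeds up averaging quadratically on a fixed graph. We show that this acceleration can survive a complete reshuffling of the devices, provided that the crowd as a whole keeps its shape. Consider devices of radio range $r$ in a square of side $Dr$. They follow arbitrary trajectories at speed at most $vr$ per round, where $v$ is below a small constant. In every round they can be matched, within distance $vr$, to a fixed set of sites whose density at that scale has bounded contrast. We give a linear iteration that averages to accuracy $\delta$ in $O((D+D^2e^{-c/v})\log(D/\delta))$ rounds. It sends messages of the same size as Metropolis averaging, keeps $O(\log D)$ registers, and uses no identifiers or positions. Its time constant is thus of the order of the network diameter up to speeds of order $r/\log D$. The same bound, up to logarithms, holds for computing the Nash equilibrium of the capacity-constrained CrowdCache game. In contrast, the heavy-ball recursion gains only a factor $O(1/v)$ on a two-way road. Our result follows from a theorem for weighted networks that are nearly fixed up to a slow relabeling of the nodes. For that class we prove a lower bound for all time-invariant linear schemes with scalar messages, which matches up to a logarithmic factor in the exponent.
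\end{abstract}

\section{Introduction}

A content provider (CP) can relieve its backhaul by paying mobile edge devices (MEDs) to cache content in their idle storage. Nguyen, Cheng, Nguyen and Nedi\'c \cite{crowdcache} model this market, called CrowdCache, as a non-cooperative game. In their algorithm the MEDs reach the Nash equilibrium (NE) by averaging estimates with whichever devices happen to be in radio range. They prove linear convergence for the basic method. They also propose a heavy-ball variant, which is faster in their simulations with randomly moving devices. No theorem in \cite{crowdcache} covers that speed-up.

Behind this experiment lies a basic question: \emph{how much acceleration is compatible with mobility?} Let $\chi$ be the inverse spectral gap of the network. Plain averaging needs about $\chi$ rounds per digit of accuracy. On a fixed graph, momentum reduces this to $\sqrt\chi$ \cite{mgs,olshevsky,scaman}. In a service area that is $D$ radio ranges wide, these are $D^2$ and $D$ rounds.

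For changing graphs, the known results are discouraging. In the standard model of decentralized optimization, a factor $\chi$ is unavoidable under arbitrary changes \cite{kovalev}. Acceleration has been obtained when a connected set of links persists \cite{metelev}, or when changes are rare or very small \cite{drift}. For a drift of size $\Delta$ per round, the bound in \cite{drift} is $\sqrt\chi+\min\{\Delta\chi^2,\chi\}$, so full acceleration is guaranteed only for $\Delta=O(\chi^{-3/2})$. \textit{These conditions do not describe a moving crowd, in which a device that covers a fraction $v$ of its range per round can lose all its neighbors in $O(1/v)$ rounds.}

A crowd has a different kind of stability. Individuals move, but the population of each place changes little. The graph is then nearly fixed up to a relabeling of its nodes. The devices do not know this relabeling, and they carry their momentum variables with them to new places. We show that this produces errors at every spatial scale, of relative size $O(v)$ per period of the oscillation that momentum creates at that scale. A bank of local moving averages, one for each dyadic time scale, damps all these errors at once.

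\textbf{Contributions.} We consider undirected networks that are within relative error $\e$ of a fixed network after a relabeling of speed $\e$ (Assumption~\ref{as:spec}). For small $\e$, Theorem~\ref{th:main} gives an averaging iteration with time constant
\[
O\big(\sqrt\chi+\chi\,e^{-c/\e}\big).
\]
Theorem~\ref{th:lower} shows that every time-invariant linear scheme with scalar messages has worst-case time constant $\Omega(\sqrt\chi+\chi\,e^{-C\log(1/\e)/\e})$ on this class, whatever its memory size. So the best speed-up at fixed $\e$ is bounded independently of $\chi$, and is exponentially large in $1/\e$.

Disk graphs of a crowd with a stationary density of bounded contrast belong to the class, with $\chi=O(D^2)$ and $\e=O(v)$ (Lemma~\ref{lem:geo}). Full acceleration therefore holds up to $v$ of order $1/\log D$, for arbitrary trajectories that preserve the density in the sense of Assumption~\ref{as:mob}. Theorem~\ref{th:ne} then computes the CrowdCache NE, with capacity constraints, in $D$ rounds times logarithmic factors. Proposition~\ref{pr:hb} shows that no tuning of the heavy-ball recursion achieves the bound of Theorem~\ref{th:main}.

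\section{System Model}

\textbf{Communication:} There are $N$ MEDs, and rounds are synchronous. In round $k$ the MEDs are linked by an undirected graph with nonnegative weights and Laplacian $L_k$. In the geometric model, two MEDs are neighbors when their distance is at most $r$. Let $\mathcal N_{ik}$ be the neighbor set of MED $i$, including $i$. As in \cite{crowdcache}, the Metropolis matrix $W_k$ is the stochastic matrix that gives a link $(i,j)$ the weight $1/(1+\max\{|\mathcal N_{ik}|,|\mathcal N_{jk}|\})$. We then take $L_k=(I-W_k)/2$.

\textbf{Mobility:} The MEDs move in a square of side $Dr$, where $D\ge2$. The square is divided into tiles of side $vr$, with $D/v$ an integer.

\begin{assumption}\label{as:mob}
There are $N$ fixed points in the square, called sites, and numbers $n_0,K\ge1$ such that:
\begin{itemize}
\item[(i)] every tile contains between $n_0$ and $Kn_0$ sites;
\item[(ii)] in every round, the MEDs can be matched one-to-one with the sites so that each MED is within distance $vr$ of its site;
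\item[(iii)] every MED moves by at most $vr$ per round.
\end{itemize}
\end{assumption}

The matching may change in every round, and the trajectories may be chosen by an adversary. The sites are used only in the analysis.

\begin{remark}\label{rem:random}
Suppose that the trajectories are independent and satisfy (iii). Suppose also that all positions, in all rounds, have the same density, which is within a constant factor of uniform. By \cite[Theorem~1.1]{gts}, the $\infty$-transportation distance between this law and the empirical measure of $N$ independent samples is $O(Dr\,N^{-1/2}\log^{3/4}N)$, except with probability $O(N^{-3})$. If $N/D^2\ge Cv^{-2}\log^{3/2}N$, this distance is at most $vr/4$. With the initial positions as sites, Assumption~\ref{as:mob} then holds for the first $N^2$ rounds with probability $1-O(1/N)$. For $v$ of order $1/\log D$, a polylogarithmic number of neighbors is therefore enough.
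\end{remark}

The analysis uses only the following property, which makes sense for any network. Its parameters are $\chi\ge2$, $\e\in(0,1/2]$ and $\tau\in(0,1/8]$.

\begin{assumption}\label{as:spec}
There are permutation matrices $P_k$ and a symmetric matrix $\Lambda$, with $\Lambda\one=0$ and all other eigenvalues in $[1/\chi,1]$, such that for all $k$:
\begin{itemize}
\item[(a)] $(1-\e)\Lambda\preceq P_kL_kP_k^\T\preceq(1+\e)\Lambda$;
\item[(b)] the matrix $U_k=P_{k+1}P_k^\T$ satisfies $\|(U_k-I)f\|\le\e\|\Lh f\|$ for every $f$ in the span of the eigenvectors of $\Lambda$ with eigenvalue at most $\tau$.
\end{itemize}
\end{assumption}

Part (a) says that the crowd keeps its shape. Part (b) is a speed limit: in one round, a smooth profile changes by at most $\e$ times its gradient. There is no separate bound on the accumulated relabeling, so the $L_k$ need not stay close to any one matrix.

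\begin{lemma}\label{lem:geo}
For every $K$ there are $v_0,\tau,C>0$ such that Assumption~\ref{as:mob} with $v\le v_0$ implies Assumption~\ref{as:spec} with $\chi=CD^2$, $\e=Cv$ and this $\tau$.
\end{lemma}

All proofs are in the Appendix.

\section{Game Theoretic Model and NE Analysis}

In the game of \cite{crowdcache}, MED $i$ offers storage $x_i\in[0,C_i]$. The CP pays the unit price $p(x)=\bar P-\gamma\sum_jx_j$, where $\bar P,\gamma>0$. MED $i$ minimizes
\[
J_i(x)=Q_ix_i^2+h_ix_i-p(x)x_i ,
\]
and it alone knows $Q_i,h_i,C_i\ge0$. As usual in Cournot games, the NE is determined by one number. Define
\[
\psi_i(p)=\Pi_{[0,C_i]}\Big[\frac{p-h_i}{2Q_i+\gamma}\Big],\qquad
\varphi(p)=p-\bar P+\gamma\sum_{i=1}^N\psi_i(p).
\]

\begin{lemma}\label{lem:price}
The function $\varphi$ satisfies $\varphi(p')-\varphi(p)\ge p'-p$ for $p'\ge p$. It has a unique zero $p^*$, which lies in $[0,\bar P]$. The unique NE is $x_i^*=\psi_i(p^*)$.
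\end{lemma}

Evaluating $\varphi$ requires one network-wide average, so the main task is to average quickly.

\section{Accelerated Decentralized Algorithm}

Algorithm~1 adds a local filter to plain averaging. The register $m^i$ is a momentum term. The register $y^{\ell,i}$ is a moving average of this momentum over about $2^\ell$ rounds. The registers are never transmitted. Each of them sums to zero over the network, so the average of the estimates $z_k^i$ is preserved.

\begin{center}
\begin{tabular}{l}
\hline
\multicolumn{1}{c}{\textbf{Algorithm 1: Averaging with multiscale momentum}}\\
\hline
Parameters: $\theta,\nu>0$ and an integer $J$. Set $\eta_\ell=2^{-\ell}$ and $\eta=\eta_J$.\\
MED $i$ starts from its input $z_0^i$, with $m_0^i=y_0^{1,i}=\dots=y_0^{J,i}=0$.\\
\textbf{for} $k=0,1,\ldots$, MED $i$ broadcasts $z_k^i$ to its current neighbors and sets\\
\quad $u_k^i=-[L_kz_k]_i$,\\
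\quad $z_{k+1}^i=z_k^i+u_k^i+m_k^i-\frac{\nu}{J}\sum_{\ell=1}^Jy_k^{\ell,i}$,\\
\quad $m_{k+1}^i=(1-\eta)m_k^i+\theta u_k^i$,\\
\quad $y_{k+1}^{\ell,i}=(1-\eta_\ell)y_k^{\ell,i}+\eta_\ell m_k^i$ \quad for $\ell=1,\dots,J$.\\
\textbf{end for}\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{th:main}
For every $\tau\in(0,1/8]$ there are constants $\nu,C,c,\e_0>0$ with the following property. Let Assumption~\ref{as:spec} hold. Run Algorithm~1 with $\theta=\tau/8$ and any $J$ such that $2^{-J}\le\nu$ and $\e J\le\nu^2$. If $\bar z$ is the average of the inputs, then
\begin{equation}\label{eq:rate}
\|z_k-\bar z\one\|\le CJ\sqrt\chi\,(1-\sigma)^k\,\|z_0-\bar z\one\|,\qquad
\sigma=\nu\min\{2^{-J},\,2^J/\chi\}.
\end{equation}
In particular, let $\e\le\e_0$ and $J=\min\{\lfloor\nu^2/\e\rfloor,\lceil\log_2(\sqrt\chi/\nu)\rceil\}$. Then the relative error is at most $\delta\in(0,1)$ after $O(T_*\log(\chi/\delta))$ rounds, where
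\[
T_*=\sqrt\chi+\chi\,e^{-c/\e}.
\]
\end{theorem}

The tuning depends only on $(\chi,\e,\tau)$. Combining the theorem with Lemma~\ref{lem:geo} gives the result for moving devices.

\begin{corollary}\label{cor:geo}
Let Assumption~\ref{as:mob} hold, with $v$ below a constant that depends on $K$. Then Algorithm~1, with $O(\log D)$ registers per MED, reaches relative error $\delta$ in
\[
O\big((D+D^2e^{-c/v})\log(D/\delta)\big)
\]
rounds. For $v\le c/\log D$ this is $O(D\log(D/\delta))$. The constants depend only on $K$.
\end{corollary}

Information travels at most $(1+v)r$ per round, so any algorithm needs $\Omega(D)$ rounds to carry an input across the square.

We now return to the game. The MEDs know $N$, $\bar P$, $\gamma$ and a positive bound $\bar C\ge\max_iC_i$.

\begin{center}
\begin{tabular}{l}
\hline
\multicolumn{1}{c}{\textbf{Algorithm 2: Accelerated NE seeking}}\\
\hline
Parameters: accuracy $\delta$ and phase length $T$. All MEDs start with $[p_-,p_+]=[0,\bar P]$.\\
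\textbf{while} $p_+-p_->\gamma\delta$:\\
\quad Set $p=(p_-+p_+)/2$. Run Algorithm~1 for $T$ rounds on the inputs $\psi_i(p)$.\\
\quad MED $i$ raises a flag if $p-\bar P+\gamma Nz_T^i\ge0$.\\
\quad For $T$ further rounds, every MED with a flagged neighbor raises its flag.\\
\quad Flagged MEDs set $p_+=p$, the others set $p_-=p$, and all flags are cleared.\\
\textbf{end while}\\
MED $i$ offers $x_i=\psi_i((p_-+p_+)/2)$.\\
\hline
\end{tabular}
\end{center}

\begin{theorem}\label{th:ne}
Let Assumption~\ref{as:spec} hold with $\e\le\e_0$, and let $\delta>0$. For a suitable $T$, Algorithm~2 returns feasible actions with $\max_i|x_i-x_i^*|\le\delta$ in
\[
O\Big(T_*\,\log\big(\chi N(1+\bar C/\delta)\big)\,\log\big(2+\bar P/(\gamma\delta)\big)\Big)
\]
rounds, whatever the coefficients $Q_i$ and $h_i$. In the setting of Corollary~\ref{cor:geo}, $T_*=O(D+D^2e^{-c/v})$.
\end{theorem}

\section{Performance Limits}

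\subsection{Heavy-ball momentum}

The momentum method of \cite{crowdcache} is built on the averaging recursion
\begin{equation}\label{eq:hb}
z_{k+1}=W_kz_k+\beta(z_k-z_{k-1}),\qquad 0\le\beta<1 .
\end{equation}
Consider a ring road with sites $\mathbb Z_n\times\{+,-\}$ and one MED per site. Two MEDs are neighbors when their distance in $\mathbb Z_n$ is at most $R$, regardless of lane. The MEDs either all stand still, or move one site per round, with the two lanes going in opposite directions. Thus $v=1/R$, and all the graphs are isomorphic. We say that a solution whose size behaves like $(1-\sigma)^k$ has \emph{time constant} $1/\sigma$.

\begin{proposition}\label{pr:hb}
Let $R\equiv4\pmod 6$, and let $n>2R$ be a multiple of $6$. Let $1/\chi$ be the smallest positive eigenvalue of $L_0$.
\begin{itemize}
\item[(a)] If $1-\beta\le1/(4R+3)$ and the MEDs move, then \eqref{eq:hb} has an exponentially growing solution.
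\item[(b)] If $1-\beta>1/(4R+3)$ and the MEDs stand still, then \eqref{eq:hb} has a zero-mean solution with time constant at least $\chi/(8(4R+3))$.
\end{itemize}
For large $R$, both sequences satisfy Assumption~\ref{as:spec} with $\e=O(1/R)$ and an absolute constant $\tau$.
\end{proposition}

On a long road, the speed-up that \eqref{eq:hb} can guarantee is therefore $O(R)$, while that of Algorithm~1 is $e^{\Omega(R)}$.

\subsection{Arbitrary linear filters}

\begin{definition}
A \emph{linear scheme} is given by real matrices $(A,B,C)$ of any finite size. MED $i$ updates a state by $\xi_{k+1}^i=A\xi_k^i+Bu_k^i$, where $z_k^i=C\xi_k^i$ is a scalar and $u_k=-L_kz_k$. The transfer function $Y(\zeta)=C(\zeta I-A)^{-1}B$ is required to have a pole at $\zeta=1$.
\end{definition}

Plain averaging, the recursion \eqref{eq:hb} and Algorithm~1 are all linear schemes.

\begin{theorem}\label{th:lower}
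Fix $\chi\ge2$, $\e\in(0,1/2]$, $\tau\in(0,1/8]$ and $\sigma\in(0,1)$. Suppose that a linear scheme satisfies $\max_{i,j}|z_k^i-z_k^j|=O((1-\sigma)^k)$ for every $N$, every sequence of weighted graphs obeying Assumption~\ref{as:spec}, and every initial state. The implied constant may depend on all three. Then
\[
\frac1\sigma\ \ge\ \frac12\max\Big\{\sqrt\chi,\ \chi\Big(\frac{\e^3}{160}\Big)^{\pi/(2\e)}\Big\}.
\]
\end{theorem}

Algorithm~1 has the rate in \eqref{eq:rate} from every initial state (Remark~\ref{rem:init}). Both terms of $T_*$ are thus necessary for linear schemes, up to a factor $O(\log(1/\e))$ in the exponent. The proof uses weighted graphs and both parts of Assumption~\ref{as:spec}. We do not claim this lower bound for disk graphs alone.

\section{Related work}

The game and the Metropolis model with moving devices come from \cite{crowdcache}. Heavy-ball NE seeking over time-varying graphs is analyzed in \cite{hbgame}, for unconstrained games and small enough momentum. Accelerated averaging on fixed graphs is studied in \cite{mgs,olshevsky,scaman}, and acceleration under independent random link activations in \cite{even}. The closest results for deterministic changes are \cite{metelev,drift}. These works measure change with the labels of the devices held fixed, whereas Assumption~\ref{as:spec} measures it up to relabeling.

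Sarwate and Dimakis \cite{sarwate} study how random mobility itself speeds up plain gossip. Our bounds do not rely on any mixing by the motion. Protocols that use positions \cite{geo} or identifiers \cite{klo} can aggregate by routing or flooding, and Theorem~\ref{th:lower} does not apply to them.

Several tools below are classical. A phase margin that is constant across frequencies is Bode's idea \cite{bode}. Its realization by geometrically spaced relaxation times is standard in fractional control \cite{oustaloup}. The upper bound is a small-gain argument \cite{zames}, and the lower bound uses conformal mapping in the manner of gain-margin theory \cite{tannenbaum}. What is added here is the treatment of filter states that are transported by the devices, and the limit that this transport imposes.

\section{Conclusion}

Quadratic acceleration of averaging does not need persistent links. It is enough that the density of the crowd is stationary and that a device takes at least a constant times $\log D$ rounds to cross its radio range. Under these conditions the CrowdCache equilibrium can be computed in diameter time, up to logarithms. The constants have not been optimized, and we make no privacy claim. It remains open to close the logarithmic gap in the exponent, and to prove a matching lower bound for disk graphs.

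\appendix

\subsection{Notations and Terminologies}

The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, and $\Pi$ denotes projection onto an interval. We write $a\lesssim b$ or $a=O(b)$ for a bound up to a constant factor, and $a\asymp b$ for bounds in both directions. In the proof of Lemma~\ref{lem:geo}, these constants depend only on $K$. In the Basic Results and in Steps 1--5 of the proof of Theorem~\ref{th:main}, they depend only on $\tau$. In particular, they do not depend on $\nu$.

\subsection{Proof of Lemma~\ref{lem:geo}}

\begin{proof}
Put $d=n_0/v^2$. Divide the square into equal square cells of side between $r/5$ and $r/4$. For small $v$, counting tiles gives three facts. A cell contains $\asymp d$ sites. A disk of radius $2r$ contains $O(d)$ sites. For each site $a$, the set of sites whose distance from $a$ lies in $[(1-3v)r,(1+3v)r]$ has size $O(vd)$. We call this set the annulus of $a$.

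Let $n_a\asymp d$ be the number of sites within distance $r$ of $a$. Set $w_{ab}=1/(2+2\max\{n_a,n_b\})$ if $a$ and $b$ are within distance $r$, and $w_{ab}=0$ otherwise. Define $(\Lambda f)_a=\sum_bw_{ab}(f_a-f_b)$. Then $0\preceq\Lambda\preceq I$. Also $\sum_bw_{ab}\ge2\tau$ for all $a$, for some constant $\tau\in(0,1/8]$.

Sites in equal or touching cells are within distance $r$. Let $\bar f_c$ be the mean of $f$ on cell $c$, and let $c(a)$ be the cell of $a$. Keeping only such pairs of sites in the quadratic form gives
\begin{equation}\label{eq:poinc}
\sum_a(f_a-\bar f_{c(a)})^2+d\sum_{c,c'\text{ touching}}(\bar f_c-\bar f_{c'})^2\lesssim\langle f,\Lambda f\rangle .
\end{equation}
The cells form a grid of side $O(D)$, whose spectral gap is $\gtrsim D^{-2}$. Hence $\|f\|^2\lesssim D^2\langle f,\Lambda f\rangle$ for $f\perp\one$, and we may take $\chi=O(D^2)$.

Call a nonnegative matrix $E$ \emph{thin} if it vanishes on pairs at distance more than $2r$ and its row and column sums are $O(v)$. For a thin matrix,
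\begin{equation}\label{eq:thin}
\sum_{a,b}E_{ab}(f_a-f_b)^2\lesssim v\,\langle f,\Lambda f\rangle .
\end{equation}
To see this, expand $f_a-f_b$ through the cell means along a shortest chain of touching cells. The chain has $O(1)$ cells. Each site term in \eqref{eq:poinc} then receives total weight $O(v)$, and each pair of cells receives total weight $O(vd)$.

\emph{Part (a).} Let $P_k$ send each MED to its matched site. Let $\tilde w_{ab}$ be the link weights of $P_kL_kP_k^\T$. Distances between MEDs and between their sites differ by at most $2vr$. So adjacency differs only when $b$ is in the annulus of $a$, and degrees differ by $O(vd)$. Thus $|\tilde w_{ab}-w_{ab}|$ is $O(1/d)$ on the annulus, $O(v/d)$ inside it, and zero outside it. This matrix is thin, and \eqref{eq:thin} gives (a).

\emph{Part (b).} Suppose that the MED matched to $a$ in round $k$ is matched to $a'$ in round $k+1$. These two sites are within distance $3vr$. The same count shows that $E_{ab}=|w_{ab}-w_{a'b}|$ is thin. We have the identity
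\[
\Big(\sum_bw_{a'b}\Big)(f_{a'}-f_a)=(\Lambda f)_{a'}-(\Lambda f)_a+\sum_b(w_{ab}-w_{a'b})(f_a-f_b).
\]
Take the Euclidean norm over $a$. By the Cauchy--Schwarz inequality and \eqref{eq:thin},
\[
2\tau\|(U_k-I)f\|\le\|(U_k-I)\Lambda f\|+O(v)\|\Lh f\| .
\]
Let $\e'<\infty$ be the best constant in (b) for this $k$. The subspace in (b) is invariant under $\Lambda$, and $\|\Lh\Lambda f\|\le\tau\|\Lh f\|$ on it. Therefore $2\tau\e'\le\tau\e'+O(v)$, so $\e'=O(v)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:price}}

\begin{proof}
Each $\psi_i$ is continuous and nondecreasing, and $\varphi(0)=-\bar P<0\le\varphi(\bar P)$. This proves the claims about $\varphi$. The function $J_i$ is convex in $x_i$, with derivative $(2Q_i+\gamma)x_i+h_i-p(x)$. Hence $x$ is an NE if and only if $x_i=\psi_i(p(x))$ for all $i$. This holds if and only if $x_i=\psi_i(p^*)$ for all $i$.
\end{proof}

\subsection{Basic Results}

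Here and in the proof of Theorem~\ref{th:main}, $\theta=\tau/8\le1/64$ and $0<\nu\le\theta/200$. The hypotheses of the theorem then give
\begin{equation}\label{eq:par}
\eta\le\nu,\qquad \e\le\e J/\nu\le\nu,\qquad \sigma\le\nu\eta,\qquad \sigma\eta\chi\le\nu .
\end{equation}
Put $\rho=1-\sigma$. For a horizon $H$ and a sequence $f=(f_k)$, define
\[
\wn f^2=\sum_{k=0}^H\rho^{-2k}\|f_k\|^2 .
\]
The triangle inequality shows that, for $\sigma<a\le1$,
\begin{equation}\label{eq:gain}
\|f_{k+1}\|\le(1-a)\|f_k\|+g_k\ \text{ for all }k
\quad\Longrightarrow\quad (a-\sigma)\wn f\le\|f_0\|+\wn g .
\end{equation}

The next lemma expresses the damping provided by the moving averages. Define
\[
\kappa(s)=1-\frac\nu J\sum_{\ell=1}^J\frac{\eta_\ell}{s+\eta_\ell},\qquad
\Delta_\lambda(s)=(s+\lambda)(s+\eta)+\theta\lambda\kappa(s).
\]

\begin{lemma}\label{lem:margin}
Let $s\in\mathbb C$ satisfy $|1+s|\ge\rho$, and let $\eta^2<\lambda\le\tau$. Then $|s+\eta_\ell|\ge\eta_\ell/2$, $|\kappa(s)-1|\le1/4$, and
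\[
|\Delta_\lambda(s)|\gtrsim\frac\nu J\,(|s|^2+\lambda).
\]
\end{lemma}

\begin{proof}
We have $|s+\eta_\ell|\ge\rho-(1-\eta_\ell)\ge\eta_\ell/2$. It follows that $|\kappa-1|\le2\nu\le1/4$ and $|s|\le3|s+\eta|$.

Suppose first that $|s|^2\ge\lambda/2$. Since $\lambda\le1/8$, we have $\lambda\le|s|/2$. Thus $|\Delta_\lambda|\ge|s|^2/6-\frac52\theta|s|^2\ge|s|^2/8$.

Now suppose that $|s|^2<\lambda/2$, and write $s=a+ib$. The hypothesis gives $2a+a^2+b^2\ge-2\sigma$, so $2a+\lambda+\eta\ge0$. Hence all terms in the bracket in
\[
\Imag\Delta_\lambda=b\Big[(2a+\lambda+\eta)+\theta\lambda\frac\nu J\sum_\ell\frac{\eta_\ell}{|s+\eta_\ell|^2}\Big]
\]
are nonnegative. If $b^2\ge\theta\lambda/16$, keep only the index with $\sqrt\lambda/2<\eta_\ell\le\sqrt\lambda$. It exists because $\eta<\sqrt\lambda<1/2$. Since $|s+\eta_\ell|^2\le4\lambda$, we get $|\Delta_\lambda|\ge\theta^{3/2}\nu\lambda/(32J)$.

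Finally, let $b^2<\theta\lambda/16$. We have $a\ge-2\sigma-b^2$, because $a\ge2a+a^2$ for $-1\le a\le0$. Also $2\sigma\eta\le2\nu\eta^2\le\theta\lambda/100$. Therefore
\[
\Real\Delta_\lambda=a^2-b^2+(\lambda+\eta)a+\lambda\eta+\theta\lambda\Real\kappa
\ge-2b^2-2\sigma\eta+\tfrac34\theta\lambda\ge\tfrac12\theta\lambda. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
\emph{Step 1: site coordinates.} Subtract $\bar z\one$ from $z_k$. All vectors now lie in $\one^\perp$, where $\Lambda$ is invertible. Multiply all vectors of round $k$ by $P_k$, and replace $L_k$ by $P_kL_kP_k^\T$, keeping the same symbols. By Assumption~\ref{as:spec}(a), $L_k=\Lh(I+E_k)\Lh$ with $\|E_k\|\le\e$. With $e_k=\frac\nu J\sum_\ell y_k^\ell$, the iteration becomes
\begin{equation}\label{eq:site}
\begin{aligned}
z_{k+1}&=U_k[z_k-L_kz_k+m_k-e_k],\\
m_{k+1}&=U_k[(1-\eta)m_k-\theta L_kz_k],\\
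y^\ell_{k+1}&=U_k[(1-\eta_\ell)y_k^\ell+\eta_\ell m_k].
\end{aligned}
\end{equation}
Fix $H$ and set
\[
M=\wn{\Lh z}+\wn m,\qquad n_k=\|\Lh z_k\|+\|m_k\|+\|e_k\| .
\]
We will bound $M$ independently of $H$. Since $U_k$ is an isometry, \eqref{eq:gain} gives
\begin{equation}\label{eq:mem}
\wn{y^\ell}\le2M,\qquad \wn e\le2\nu M,\qquad \wn n\le2M .
\end{equation}

Let $S_0,S_1,S_2$ be the spectral projections of $\Lambda$ for the intervals $(0,\eta^2]$, $(\eta^2,\tau]$ and $(\tau,1]$. Put $S=S_0+S_1$. Since $U_k^\T-I=-U_k^\T(U_k-I)$, Assumption~\ref{as:spec}(b) yields
\begin{equation}\label{eq:move}
\|(U_k-I)S\Lm\|\le\e,\qquad \|\Lm S(U_k-I)\|\le\e .
\end{equation}

\emph{Step 2: motion as a disturbance.} Applying $S$ to \eqref{eq:site} gives
\begin{equation}\label{eq:low}
\begin{aligned}
Sz_{k+1}&=(I-\Lambda)Sz_k+S(m_k-e_k)+f_k,\\
Sm_{k+1}&=(1-\eta)Sm_k-\theta\Lambda Sz_k+\Lh g_k,\\
Sy^\ell_{k+1}&=(1-\eta_\ell)Sy_k^\ell+\eta_\ell Sm_k+\Lh g_k^\ell,
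\end{aligned}
\end{equation}
where
\begin{align*}
f_k&=S(U_k-I)[z_k-L_kz_k+m_k-e_k]-S(L_k-\Lambda)z_k,\\
g_k&=\Lm S(U_k-I)[(1-\eta)m_k-\theta L_kz_k]-\theta SE_k\Lh z_k,\\
g_k^\ell&=\Lm S(U_k-I)[(1-\eta_\ell)y_k^\ell+\eta_\ell m_k].
\end{align*}
Splitting $z_k=Sz_k+S_2z_k$ and using both parts of \eqref{eq:move} gives $\|S(U_k-I)z_k\|\le\e(1+\tau^{-1/2})n_k$. The other terms are bounded directly by \eqref{eq:mem}, \eqref{eq:move} and $\|L_kz_k\|\le2n_k$. We obtain
\begin{equation}\label{eq:dist}
\wn f,\ \wn g,\ \wn{g^\ell}\ \lesssim\ \e M .
\end{equation}

\emph{Step 3: the middle band.} Project \eqref{eq:low} on a unit eigenvector with eigenvalue $\lambda\in(\eta^2,\tau]$. Set the disturbances to zero after time $H$. This does not alter the solution up to time $H$. Write $\hat z=\sum_kz_k\zeta^{-k}$ for the transform of this scalar component, and put $s=\zeta-1$. Then
\begin{gather*}
(s+\lambda)\hat z=\hat m-\hat e+\hat f+\zeta z_0,\qquad
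(s+\eta)\hat m=-\theta\lambda\hat z+\sqrt\lambda\,\hat g,\\
(s+\eta_\ell)\hat y^\ell=\eta_\ell\hat m+\sqrt\lambda\,\hat g^\ell .
\end{gather*}
Eliminating $\hat m$ and the $\hat y^\ell$ gives
\[
\Delta_\lambda(s)\hat z=(s+\eta)(\hat f+\zeta z_0)+\sqrt\lambda\Big(\kappa(s)\hat g-\frac\nu J\sum_\ell\frac{s+\eta}{s+\eta_\ell}\,\hat g^\ell\Big).
\]
By Lemma~\ref{lem:margin}, the rational function $\hat z$ has no poles in $|\zeta|\ge\rho$. In that region $|s+\eta|\le3|s+\eta_\ell|$, and also $|s+\eta|\le|s|+\sqrt\lambda$. Thus, on the circle $|\zeta|=\rho$,
\[
(|s|+\sqrt\lambda)|\hat z|\lesssim\frac J\nu\Big(|z_0|+|\hat f|+|\hat g|+\frac\nu J\sum_\ell|\hat g^\ell|\Big).
\]
The same bound holds for $\hat m-\hat e=(s+\lambda)\hat z-\hat f-\zeta z_0$. Apply Parseval's identity on this circle and sum over an orthonormal eigenbasis. With \eqref{eq:mem}, \eqref{eq:dist} and \eqref{eq:par}, this gives
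\begin{equation}\label{eq:b1}
\wn{\Lh S_1z}+\wn{S_1m}\lesssim\frac J\nu\|z_0\|+\nu M .
\end{equation}

\emph{Step 4: the upper band.} Here $U_k$ need not be close to $I$, and we use contraction instead. With $q_k=m_k-\theta z_k$, equations \eqref{eq:site} give
\begin{align*}
z_{k+1}&=U_k[(1+\theta)z_k-L_kz_k+q_k-e_k],\\
q_{k+1}&=U_k[(1-\eta-\theta)q_k-\theta(\eta+\theta)z_k+\theta e_k].
\end{align*}
By \eqref{eq:move}, every $w\perp\one$ satisfies $\|S_2U_kw\|\le\|S_2w\|+\e\|\Lh w\|$. For both brackets, $\|\Lh w\|\lesssim n_k$. Using $\tau=8\theta$ and $\eta\le\theta$, we get
\begin{align*}
\|S_2z_{k+1}\|&\le(1-7\theta)\|S_2z_k\|+\|S_2q_k\|+\|e_k\|+O(\e n_k),\\
\|S_2q_{k+1}\|&\le(1-\theta)\|S_2q_k\|+2\theta^2\|S_2z_k\|+\|e_k\|+O(\e n_k).
\end{align*}
Since $\sigma\le\theta/2$, \eqref{eq:gain} yields
\[
6\theta\wn{S_2z}\le\wn{S_2q}+O(\|z_0\|+\nu M),\qquad
\wn{S_2q}\le4\theta\wn{S_2z}+O(\|z_0\|+\nu M).
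\]
Consequently,
\begin{equation}\label{eq:b2}
\wn{\Lh S_2z}+\wn{S_2m}\lesssim\|z_0\|+\nu M .
\end{equation}

\emph{Step 5: the lower band.} Here we use an energy estimate. Put $M_z=\wn{\Lh S_0z}$ and $M_m=\eta\wn{\Lm S_0m}$. Apply $\Lm S_0$ to the last two lines of \eqref{eq:low}. Then \eqref{eq:gain} and \eqref{eq:dist} give
\begin{equation}\label{eq:Mm}
M_m\le2\theta M_z+O(\e M),\qquad \eta\wn{\Lm S_0e}\lesssim\nu M .
\end{equation}
Since $\|\Lh S_0\|\le\eta$, both $\wn{S_0m}$ and $\wn{\Lh S_0m}/\eta$ are at most $M_m$.

Let $w_k=z_k+m_k/\eta$. By \eqref{eq:site},
\[
w_{k+1}=U_kw_k',\qquad w_k'=w_k-(1+\theta/\eta)L_kz_k-e_k .
\]
We have $\|\Lh S_0w_k\|\le n_k$ and $\|w_k'-z_k\|\lesssim n_k/\eta$. Hence
\[
\|\Lh S_0w_k'\|\lesssim n_k,\qquad \|(I-S_0)w_k'\|\lesssim n_k/\eta .
\]
Write $S_0w_{k+1}=a+b$, where $a=S_0U_kS_0w_k'$ and $b=S_0(U_k-I)(I-S_0)w_k'$. Clearly $\|a\|\le\|S_0w_k'\|$. By \eqref{eq:move}, we have $\|\Lh a\|\lesssim n_k$ and $\|\Lm b\|\lesssim\e n_k/\eta$. The latter also gives $\|b\|\lesssim\e n_k$. Thus the motion adds little energy to this band:
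\[
\|S_0w_{k+1}\|^2\le\|S_0w_k'\|^2+O(\e n_k^2/\eta).
\]
Next, $\|S_0L_kz_k\|\le2\eta n_k$, so $\|S_0(w_k'-w_k)\|\lesssim n_k$. Expand $\|S_0w_k'\|^2$, replace $L_k$ by $\Lambda$ in the cross term, and multiply by $\eta$. The result is
\begin{multline*}
2(\eta+\theta)\langle\Lh S_0w_k,\Lh S_0z_k\rangle
\le\eta\big(\|S_0w_k\|^2-\|S_0w_{k+1}\|^2\big)\\
+2\eta n_k\|\Lm S_0e_k\|+O\big((\e+\eta)n_k^2\big).
\end{multline*}
Multiply by $\rho^{-2k}$ and sum over $0\le k\le H$. The left side is at least $2(\eta+\theta)(M_z^2-M_zM_m)$. By summation by parts, the first term on the right contributes at most
\[
\eta\|z_0\|^2+2\eta\sigma\wn{S_0w}^2\le\|z_0\|^2+2\eta\sigma\chi\wn n^2\le\|z_0\|^2+8\nu M^2 .
\]
The other terms contribute $O(\nu M^2)$, by \eqref{eq:Mm} and \eqref{eq:par}. Using \eqref{eq:Mm} once more, we find $M_z^2\lesssim\|z_0\|^2+\nu M^2$. Therefore
\begin{equation}\label{eq:b0}
\wn{\Lh S_0z}+\wn{S_0m}\lesssim\|z_0\|+\sqrt\nu\,M .
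\end{equation}

\emph{Step 6: conclusion.} Adding \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b0} gives
\[
M\le C_0\Big(\frac J\nu\|z_0\|+\sqrt\nu\,M\Big),
\]
where $C_0$ depends only on $\tau$. Fix $\nu\le\theta/200$ with $C_0\sqrt\nu\le1/2$. Then $M\le2C_0J\|z_0\|/\nu$. Since $\|z_H\|\le\sqrt\chi\,\rho^HM$ and $H$ is arbitrary, \eqref{eq:rate} follows.

For small enough $\e_0$, the stated choice of $J$ is admissible. It satisfies $2^J\le2\sqrt\chi/\nu$ and $\chi2^{-J}\le\sqrt\chi+2\chi2^{-\nu^2/\e}$. Hence $1/\sigma=O(T_*)$ with $c=\nu^2\ln2$, and $J=O(\log\chi)$.
\end{proof}

\begin{remark}\label{rem:init}
Suppose that the registers start from arbitrary values. The components along $\one$ evolve separately and do not affect the disagreement. The other initial components add only terms independent of $H$ to \eqref{eq:b1}, \eqref{eq:b2} and \eqref{eq:b0}. So the disagreement is still $O((1-\sigma)^k)$.
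\end{remark}

\subsection{Proof of Theorem~\ref{th:ne}}

\begin{proof}
Assumption~\ref{as:spec} is preserved by shifts of time. Choose $T$ so that Theorem~\ref{th:main} gives relative error at most $\min\{1/(2N),\delta/(2N^{3/2}\bar C)\}$.

The linear map $z_0\mapsto z_T$ is then within $1/(2N)$ of $\one\one^\T/N$ in operator norm, so all its entries are nonzero. Hence any $T$ consecutive rounds contain a time-respecting path from each MED to each other MED. All flags therefore agree at the end of each pass through the loop, and all MEDs hold the same interval.

Each MED's estimate of $\varphi(p)$ has error at most $\gamma\delta/2$. If some flag is raised, then $\varphi(p)\ge-\gamma\delta/2$, and Lemma~\ref{lem:price} gives $p^*\le p+\gamma\delta/2$. Otherwise $p^*\ge p-\gamma\delta/2$. So $p^*$ always lies in $[p_--\gamma\delta/2,\,p_++\gamma\delta/2]$.

After $O(\log(2+\bar P/(\gamma\delta)))$ passes of $2T$ rounds each, the midpoint is within $\gamma\delta$ of $p^*$. Each $\psi_i$ is $(1/\gamma)$-Lipschitz, so $|x_i-x_i^*|\le\delta$.
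\end{proof}

\subsection{Proof of Proposition~\ref{pr:hb}}

\begin{proof}
Put $\omega=1/(4R+3)$. Every neighbor set has $4R+2$ elements, so $[W_kz]_i=\omega z^i+\omega\sum_{j\in\mathcal N_{ik}}z^j$.

(a) We seek a solution in which the MED at site $(a,\pm)$ in round $k$ holds the value $c_\pm t^ke^{i\pi a/3}$, with $t>1$. Along the trajectory of an MED, this value is multiplied by $te^{\pm i\pi/3}$ in each round. The choice of $R$ gives $\sum_{|j|\le R}e^{i\pi j/3}=-2$. Put $\Phi=te^{i\pi/3}-\beta-\omega+\beta t^{-1}e^{-i\pi/3}$. Then \eqref{eq:hb} becomes
\[
\Phi c_+=\overline\Phi c_-=-2\omega(c_++c_-).
\]
The pair $(c_+,c_-)=(\overline\Phi,\Phi)$ is nonzero for $t>1$. It solves these equations if $|\Phi|^2+4\omega\Real\Phi=0$. At $t=1$ this expression equals $\omega^2(b^2+b-3)<0$, where $b=(1-\beta)/\omega\le1$. It tends to $+\infty$ with $t$, so it has a root $t>1$. The real or imaginary part of the resulting solution grows exponentially.

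(b) The matrix $I-W_0$ has the eigenvalue $\lambda=2/\chi$. The corresponding characteristic roots $\zeta_1,\zeta_2$ satisfy
\[
(1-\zeta_1)(1-\zeta_2)=\lambda,\qquad(1-\zeta_1)+(1-\zeta_2)=1-\beta+\lambda .
\]
If they are real, one of them is at least $1-2\lambda/(1-\beta)$. Otherwise $(1-\beta)^2<4\lambda$, and both have modulus $\sqrt\beta\ge\beta$. In either case some root has modulus at least $1-4\lambda/(1-\beta)$, which proves (b).

For the last claim, take $\Lambda=L_0$. Vectors that are antisymmetric in the lanes have eigenvalue $(1-\omega)/2>1/8$. The symmetric Fourier mode of frequency $\xi\in[-\pi,\pi]$ has eigenvalue
\[
\omega\sum_{|j|\le R}(1-\cos j\xi)\ge c\min\{R^2\xi^2,1\}
\]
for an absolute constant $c>0$. One round of motion changes this mode by at most $|\xi|$ times its norm, and different frequencies remain orthogonal. Any $\tau<\min\{c,1/8\}$ therefore gives $\e=O(1/R)$.
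\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

\begin{proof}
Put $\rho=1-\sigma$ and $\lambda_0=1/\chi$. If $\zeta$ is not an eigenvalue of $A$, then from a suitable initial state the input $\zeta^k$ produces the output $Y(\zeta)\zeta^k$. We use this to derive two constraints on $Y$.

\emph{Step 1: a triangle with fluctuating weights.} Identify $\one^\perp\subset\mathbb R^3$ isometrically with $\mathbb C$. For $\lambda\in[\lambda_0,1]$, $\mu\in[0,\e]$ and $\Omega\in\mathbb R$, define $L_k\one=0$ and
\[
L_kf=\lambda(f+\mu e^{2i\Omega k}\bar f),\qquad f\in\one^\perp .
\]
The map $f\mapsto e^{2i\Omega k}\bar f$ is a reflection. So $L_k$ is symmetric, and its off-diagonal entries are at most $\lambda(2\mu-1)/3\le0$. It is thus a weighted Laplacian. Assumption~\ref{as:spec} holds with $P_k=I$ and with $\Lambda=\lambda I$ on $\one^\perp$.

Let $\zeta=|\zeta|e^{i\Omega}$ lie outside the spectrum of $A$, with $|\zeta|>\rho$. The sequence $z_k=c\zeta^k$ is a solution if
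\[
(1+\lambda Y(\zeta))\,c=-\mu\lambda Y(\zeta)\,\bar c .
\]
A nonzero $c$ exists whenever $|1+\lambda Y(\zeta)|=\mu\lambda|Y(\zeta)|$. Such a solution contradicts the assumed rate. Hence $|1+\lambda Y|\ge\e\lambda|Y|$ at all these points $\zeta$.

Put $G=Y/(1+Y)$. Taking $\lambda=1$ shows that the rational function $G$ satisfies $|G|\le1/\e$ on $|\zeta|\ge\rho$. By continuity,
\begin{equation}\label{eq:c1}
|1-(1-\lambda)G(\zeta)|\ge\e\lambda|G(\zeta)|\qquad\text{for }|\zeta|\ge\rho,\ \lambda\in[\lambda_0,1].
\end{equation}
Moreover, $G(\infty)=0$ and $G(1)=1$.

\emph{Step 2: two opposing streams.} Let $\Omega=2\pi h/n$, with integers $h$ and $n\ge3$, satisfy $\Omega^2\le\e^2/10$. Put $\lambda=\max\{\lambda_0,5\Omega^2/\e^2\}\le1/2$. Take the sites $\mathbb Z_n\times\{+,-\}$. Let $W$ be the tensor product of a heat kernel of the $n$-cycle with the average over the two lanes. Then $\Lambda=I-W$ is a weighted Laplacian. It equals the identity on vectors that are antisymmetric in the lanes. Its other eigenvalues are
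\[
\lambda^{(j)}=1-\exp(-t_0\sin^2(\pi j/n)),\qquad |j|\le n/2 .
\]
Choose $t_0$ so that $\lambda^{(1)}=\lambda$. Let the lanes move by $\pm h$ sites per round, and let the weights between sites stay fixed. If $\lambda^{(j)}\le\tau$, then
\[
\lambda^{(j)}\ge\tfrac12t_0\sin^2(\pi j/n)\ge\frac{2j^2}{\pi^2}\lambda\ge\frac{j^2\Omega^2}{\e^2}.
\]
One round changes mode $j$ by at most $|j\Omega|$ times its norm, and different modes remain orthogonal. So Assumption~\ref{as:spec} holds.

Discard the finitely many $\Omega$ for which one of the rays $\{te^{\pm i\Omega}:t>\rho\}$ meets the spectrum of $A$. Suppose that $(1-\lambda)\Real G(te^{i\Omega})=1$ for some $t>\rho$. In round $k$, give the MED at $(a,\pm)$ the value $c_\pm t^ke^{2\pi ia/n}$, where $c_\pm=(1-\lambda)G(te^{\pm i\Omega})$. Since $c_++c_-=2$, its input is $(1-\lambda-c_\pm)t^ke^{2\pi ia/n}$. Also
\[
c_\pm=Y(te^{\pm i\Omega})(1-\lambda-c_\pm).
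\]
So we have a complex solution with zero mean. Its real or imaginary part contradicts the assumed rate.

Because $G(\infty)=0$, it follows that $(1-\lambda)\Real G<1$ along the whole ray. By continuity,
\begin{equation}\label{eq:c2}
\Real G(\rho e^{i\Omega})\le\frac1{1-\max\{\lambda_0,5\Omega^2/\e^2\}}\qquad\text{whenever }\Omega^2\le\e^2/10 .
\end{equation}

\emph{Step 3: a sector bound.} The substitution $s=(\zeta-\rho)/(\zeta+\rho)$ maps $|\zeta|>\rho$, together with $\infty$, onto the half-plane $\Real s>0$. Regard $\Psi=1-(1-\lambda_0)G$ as a function of $s$. It is analytic, continuous up to the boundary, real on the real axis, and bounded by $2/\e$. It satisfies
\[
\Psi(1)=1,\qquad \Psi(s_1)=\lambda_0,\qquad\text{where }s_1=\frac{1-\rho}{1+\rho}\ge\frac\sigma2 .
\]
For $t\ge0$, apply \eqref{eq:c1} with $\lambda=(\lambda_0+t)/(1+t)$. This gives $|\Psi+t|\ge\e(\lambda_0+t)|G|$. At a point where $\Real\Psi\le0$, we have $|G|\ge1$. There, $t=0$ shows that $\Psi\ne0$, and $t=|\Psi|$ shows that $\big|\Psi/|\Psi|+1\big|\ge\e$. Hence $|\arg\Psi|\le\pi-\e$ everywhere.

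Put $b=2-2\e/\pi$. Then $\Real\Psi^{1/b}$ is a nonnegative harmonic function. Harnack's inequality gives
\begin{equation}\label{eq:harnack}
\Psi(s)\ge s^b\ge s^2\qquad\text{for }0<s\le1 .
\end{equation}
In particular $s_1\le\sqrt{\lambda_0}$, so $1/\sigma\ge\sqrt\chi/2$.

\emph{Step 4: the effect of motion.} By \eqref{eq:c2}, $\Real\Psi\ge-10\Omega^2/\e^2$ at $\zeta=\rho e^{i\Omega}$ when $\Omega^2\le\e^2/10$. For the other $\Omega\in[-\pi,\pi]$, we have $\Real\Psi\ge-2/\e\ge-20\Omega^2/\e^3$. This boundary point corresponds to $s=iy$ with $y=\tan(\Omega/2)$, and $|\Omega|\le2|y|$. Therefore
\[
\Real\Psi(iy)\ge-K_\e y^2,\qquad K_\e=80/\e^3 .
\]
For real $s>0$, the Poisson formula reads
\[
\frac{\Psi(s)}s=\frac1\pi\int_{\mathbb R}\frac{\Real\Psi(iy)}{s^2+y^2}\,dy .
\]
Hence, for $s>s_1$,
\[
\frac{\Psi(s_1)}{s_1}-\frac{\Psi(s)}s\ge-\frac{K_\e}\pi\int_{\mathbb R}\Big(\frac{y^2}{s_1^2+y^2}-\frac{y^2}{s^2+y^2}\Big)dy=-K_\e(s-s_1).
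\]
Let $s_*=(2K_\e)^{-\pi/(2\e)}$, so that $s_*^{b-2}=2K_\e$. If $s_1<s_*$, the last display and \eqref{eq:harnack} give
\[
\lambda_0/s_1\ge2K_\e s_*-K_\e s_*\ge s_* .
\]
If $s_1\ge s_*$, then \eqref{eq:harnack} gives $\lambda_0/s_1\ge s_1\ge s_*$. In both cases $1/\sigma\ge1/(2s_1)\ge\chi s_*/2$, which completes the proof.
\end{proof}

\end{document}
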